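# A Repair Trichotomy for Two Undirected Graphs and Distributions of Bounded Density

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $R$ and $B$ be undirected graphs with overlapping vertex sets. Fix $K>1$, and let $p$ be a distribution over finite domains whose density, relative to some product distribution, lies between $1/K$ and $K$. Suppose that the independency attached to each nonedge holds in $p$ up to an error $\delta$ in total variation. We ask how far $p$ can be from the strictly positive distributions, possibly over larger domains, which satisfy exactly the graphoid generated by $R$ and $B$. The worst case over all domain sizes behaves in one of three ways, and a polynomial test on the graphs decides which.

1. The distance is $O(\delta)$.

2. The distance tends to $0$ with $\delta$, but is at least of order $\delta^\alpha$ for some $\alpha<1$. For one pair on eight vertices it decays more slowly than every power of $\delta$.

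3. The distance stays bounded away from $0$.

The same holds for any number of graphs, provided that every two of them overlap in the same set. The convergence in the second case is proved with the hypergraph removal lemma.

## 1. Preliminaries & Motivation

A triplet $(X,Z,Y)$ of disjoint sets of variables states that $X$ is independent of $Y$ given $Z$. The triplets which hold in a strictly positive distribution form a *graphoid* [14]. That is, they are closed under the following axioms.

(1) $(X,Z,Y)\to(Y,Z,X)$: Symmetry

(2) $(X,Z,YW)\to(X,Z,Y)$: Decomposition

(3) $(X,Z,YW)\to(X,ZY,W)$: Weak Union

(4) $(X,Z,Y)\wedge(X,ZY,W)\to(X,Z,YW)$: Contraction

(5) $(X,ZY,W)\wedge(X,ZW,Y)\to(X,Z,YW)$: Intersection

An undirected graph represents the triplets over its own vertices in which $Z$ separates $X$ from $Y$. Paz and Schulhoff [13] studied the graphoid generated by two graphs with different vertex sets. They showed that membership in it is decidable in polynomial time, although listing it may take exponentially many graphs. Their aim was to record probabilistic knowledge, exactly or approximately, in a few graphs.

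Graphs obtained from data or from experts are seldom exactly right. Suppose that each of the two graphs is nearly right for a distribution $p$. Is there a distribution near $p$ for which both are exactly right? We call this the **repair problem**. When the answer is no, two models can each fit well, and all their graphoid consequences can nearly hold, while no positive joint model fits. We want an answer which depends on the graphs and not on the number of values of the variables.

Three small examples show what can happen. Let $B$ be the edgeless graph on $\{a,b\}$, and let $p$ have bounded density, as defined in Section 2.

- If $R$ is the triangle on $a,u,b$, the cost of repair is at most proportional to the error.
- If $R$ is the path $a-u-v-b$, the cost tends to $0$ with the error, but more slowly.
- If $R$ is the path $a-u-b$, the error can be arbitrarily small while the cost stays above a constant.

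Contraction produces no new triplet in any of these examples, so the emptiness test of [13] does not tell them apart. We show that every pair of graphs behaves like one of the three (Theorem 2.1). Whether repair is possible depends on the neighbourhoods of the single vertices outside the overlap. Whether its cost is linear depends on the neighbourhoods of the connected components outside the overlap.

For a single triplet, repair is classical; see Sutter [16]. The closest work on sets of triplets concerns approximate *implication*. Kenig and Suciu [11] asked when small errors in the premises bound the error in a conclusion linearly. Kenig [10] showed, for mutual information, that Intersection has no such bound even for strictly positive distributions. Kaced and Romashchenko [9] showed that an information inequality which follows from the two independencies of our third example does not survive passage to limits of entropy functions. Under our density bound, approximate graphoid inference is always sound (Lemma 3.1), so the obstruction found here is of another kind. We know of no earlier classification of the repair problem for graphs with different vertex sets.

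We borrow several tools. The Möbius expansion comes from the proof of the Hammersley–Clifford theorem [8], and was used quantitatively in [1]. We also use the weak regularity argument of Frieze and Kannan [6] and the hypergraph removal lemma [7, 12, 17]. Our lower bounds use the idea of self-correction [5] and the construction of Behrend, Ruzsa and Szemerédi [4, 15]. The word "repair" is used in a related sense by Austin and Tao [3].

## 2. Notations and Definitions

Fix graphs $G_1,\dots,G_k$, $k\ge2$, whose vertex sets satisfy $V_i\cap V_j=P$ for all $i\ne j$. For two graphs this is no restriction. Put $V=\bigcup_i V_i$.

The vertices of $V_i-P$ are the *private* vertices of $G_i$. A *block* of $G_i$ is a connected component of $G_i-P$. For a private vertex $u$, let $\partial u$ be its set of neighbours in $P$. For a block $C$, put $\partial C=\bigcup_{u\in C}\partial u$.

A set $S\subseteq P$ is called

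1. *spanned in* $G_i$ if it is complete in $G_i$, or is contained in $\partial C$ for some block $C$ of $G_i$;
2. *shared* if it is spanned in every one of the graphs;
3. *free for* $G_i$ if it is complete in $G_i$ or shared.

The empty set and singletons count as complete. All three properties pass to subsets.

**Definition:** The family is of

- **type I** if $\partial C$ is free for $G_i$, for every $i$ and every block $C$ of $G_i$;
- **type II** if it is not of type I, but $\partial u$ is free for $G_i$, for every $i$ and every private vertex $u$ of $G_i$;
- **type III** otherwise.

The type can be computed in polynomial time, since each set $\partial u$ or $\partial C$ need only be tested for completeness and for containment in the sets $\partial C'$.

**Example 1.** The three pairs of Section 1 are of types I, II and III respectively. Graphs on a common vertex set are of type I.

**Example 2.** The pairs used in [13, Theorem 6.1] to force exponentially many graphs are of type III. There $V_B\subset V_R$, and $\partial v_i=\{a_i,b_i\}$ is a nonedge of both graphs.

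Each variable $v$ has a finite nonempty domain $\Omega_v$. We write $\Omega_W=\prod_{v\in W}\Omega_v$, and $p_W$ for the marginal of $p$ on $W$. A function is *on* $S$ if it depends only on the coordinates in $S$.

A distribution $p$ over $\Omega_V$ is **$K$-bounded** if there is a strictly positive product distribution $\mu=\prod_v\mu_v$ with
$$1/K\le p/\mu\le K .$$
We then write $f_W=p_W/\mu_W$. For a signed measure, $\|\cdot\|$ is the sum of the absolute values of its entries. For a function, $\|g\|=\mathbb E_\mu|g|$.

The error of a triplet is
$$d_p(X,Z,Y)=\big\|\,p_{XYZ}-p_{XZ}\,p_{YZ}/p_Z\,\big\| .$$
Let $\operatorname{err}(p)$ be the maximum of $d_p(a,V_i-a-b,b)$ over all $i$ and all nonedges $(a,b)$ of $G_i$. It is $0$ if there are no nonedges.

A distribution $q$ is **exact** if it is strictly positive and $\operatorname{err}(q)=0$. Such a $q$ satisfies every triplet represented in the graphs [14], and hence the whole graphoid which they generate.

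Let $\operatorname{dist}(p)$ be the infimum of $\|p-q\|$ over exact $q$ with finite domains $\Omega'_v\supseteq\Omega_v$. Here $p$ gives the new values probability $0$. Put
$$\omega_K(\delta)=\sup\{\operatorname{dist}(p):\ p\text{ is }K\text{-bounded},\ \operatorname{err}(p)\le\delta\},$$
where the supremum runs over all finite domains.

**Theorem 2.1:** Let $K>1$.

1. For type I, $\omega_K(\delta)=O(\delta)$.
2. For type II, $\omega_K(\delta)\to0$ as $\delta\to0$. There are $c>0$ and $\alpha<1$ such that $\omega_K(\delta)\ge c\,\delta^\alpha$ for all small $\delta$.
3. For type III, there is $c>0$ such that $\omega_K(\delta)\ge c$ for all $\delta>0$.

The upper bounds are proved in Sections 4 and 5. They add new values to private variables only. The lower bounds are proved in Section 6, and allow new values for all variables.

Throughout, constants in $O(\cdot)$ depend only on the graphs and on $K$.

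## 3. Preliminary Lemmas

We often use that marginalization does not increase $\|\cdot\|$, and that products, quotients and logarithms are Lipschitz on values bounded away from $0$ and $\infty$. In particular, if $p$ and $p'$ are $K$-bounded relative to the same $\mu$, then for every triplet $t$
$$|d_p(t)-d_{p'}(t)|=O(\|p-p'\|).\tag{3.1}$$

Our first lemma shows that inference is robust for all three types.

**Lemma 3.1:** If $p$ is $K$-bounded, then $d_p(t)=O(\operatorname{err}(p))$ for every triplet $t$ in the generated graphoid.

**Proof:** The nonedge triplets generate the graphoid [14], so it suffices to check each axiom. Put
$$d^*(X,Z,Y)=\inf_h\sum_{x,y,z}p(y,z)\,\big|p(x\mid y,z)-h(x,z)\big| .$$
The choice $h=p(x\mid z)$ gives $d_p$, and convexity gives $d^*\le d_p\le2d^*$.

Symmetry is clear for $d_p$, and Contraction is the triangle inequality for $d_p$. For $d^*$, Decomposition follows from convexity, and Weak Union only enlarges the range of $h$.

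For Intersection, replace the weights $p$ by $\mu$, at the cost of a factor $K$. Suppose that $p(x\mid y,w,z)$ is within $\varepsilon$ of both $h_1(x,y,z)$ and $h_2(x,w,z)$. Let $h(x,z)$ be the $\mu$-average of $h_1$ over $y$. This averaging fixes $h_2$, so $h$ is within $2\varepsilon$ of $h_2$. Hence $h$ is within $3\varepsilon$ of $p(x\mid y,w,z)$. □

For a function $g$ over $\Omega_W$, a point $y\in\Omega_W$ and a set $T\subseteq W$, define
$$g^y_T(x)=\sum_{U\subseteq T}(-1)^{|T-U|}\,g(x_U,y_{W-U}).$$

**Lemma 3.2:**

(a) $g^y_T$ is a function on $T$, and $g=\sum_Tg^y_T$.

(b) If $g$ is a sum of functions on sets which do not contain $T$, then $g^y_T=0$.

(c) $\max|g^y_T|\le2^{|T|}\max|g|$ and $\mathbb E_{y\sim\mu}\|g^y_T\|\le2^{|T|}\|g\|$.

**Proof:** Part (a) is Möbius inversion. In (b), the terms for $U$ and $U\cup\{t\}$ cancel for a summand which does not depend on $t\in T$. For (c), note that $(x_U,y_{W-U})$ has law $\mu$ when $x$ and $y$ are independent with law $\mu$. □

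**Lemma 3.3:** A strictly positive $q$ is exact iff each $q_{V_i}$ is a product of functions on complete sets of $G_i$. In that case $\log q_P$ is a sum of functions on shared sets.

**Proof:** The first statement is the Hammersley–Clifford theorem [8]. Summing out the blocks of $G_i$ shows that $\log q_P$ is a sum of functions on sets spanned in $G_i$. This holds for each $i$. By Lemma 3.2(b), $(\log q_P)^y_T=0$ unless $T$ is shared. Now apply Lemma 3.2(a). □

From here to the end of Theorem 5.3, $p$ is $K$-bounded and $\operatorname{err}(p)\le\delta$.

**Lemma 3.4:** For each $i$ there are positive functions $\psi_{i,Q}$ on the complete sets $Q$ of $G_i$ such that $|\log\psi_{i,Q}|=O(1)$, and such that $g_i=\prod_Q\psi_{i,Q}$ satisfies $\|g_i-f_{V_i}\|=O(\delta)$.

**Proof:** Let $(a,b)$ be a nonedge and $Z=V_i-a-b$. Then $\log f_{V_i}$ is within $O(\delta)$, in norm, of $\log f_{aZ}+\log f_{bZ}-\log f_Z$. By Lemma 3.2(b) and (c),
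$$\mathbb E_y\big\|(\log f_{V_i})^y_T\big\|=O(\delta)\quad\text{whenever }a,b\in T.$$
Choose $y$ for which the sum of these norms over all incomplete $T$ is $O(\delta)$. Put $\psi_{i,Q}=\exp\big((\log f_{V_i})^y_Q\big)$. □

For a block $C$ of $G_i$, define a function on $\partial C$ by
$$\Phi_C=\mathbb E_{z\sim\mu_C}\prod_{Q\cap C\ne\emptyset}\psi_{i,Q}.$$
The average of $g_i$ over the private variables is then
$$M_i=\prod_{Q\subseteq P}\psi_{i,Q}\ \prod_{C\text{ a block of }G_i}\Phi_C .$$
The functions $\log\Phi_C$ and $\log M_i$ are $O(1)$ pointwise, and $\|\log M_i-\log f_P\|=O(\delta)$.

**Lemma 3.5:** There are a function $\ell$ on $P$ and a point $y\in\Omega_P$ such that, for each $i$,
$$\log M_i-\ell=\sum_{T\text{ spanned in }G_i}e_{i,T},$$
where $e_{i,T}$ is a function on $T$ with $\max|e_{i,T}|=O(1)$ and $\|e_{i,T}\|=O(\delta)$. If $T$ is not free for $G_i$, then
$$e_{i,T}=\sum_{C\text{ a block of }G_i}(\log\Phi_C)^y_T.\tag{3.2}$$

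**Proof:** By Lemma 3.2(c), choose $y$ such that $\|(\log M_i-\log f_P)^y_T\|=O(\delta)$ for all $i$ and $T$. Put $\ell=\sum_{T\text{ shared}}(\log f_P)^y_T$.

For shared $T$, put $e_{i,T}=(\log M_i-\log f_P)^y_T$. For the other $T$, put $e_{i,T}=(\log M_i)^y_T$, which vanishes unless $T$ is spanned in $G_i$. These functions sum to $\log M_i-\ell$.

If $T$ is not shared, then $(\log M_j)^y_T=0$ for some $j$. Hence $e_{i,T}=(\log M_i-\log M_j)^y_T$ has norm $O(\delta)$. If $T$ is also incomplete in $G_i$, the factors $\psi_{i,Q}$ with $Q\subseteq P$ contribute nothing to $e_{i,T}$. This gives (3.2). □

## 4. The Repair Construction

We have to make the functions $M_i$ equal. A factor on a complete set can be raised or lowered at will. A factor $\Phi_C$ can always be raised, by means of new values.

**Lemma 4.1** (The raising lemma): Let $C$ be a block of $G_i$ and $h>0$ a function on $\partial C$. The domains of the vertices of $C$ can be enlarged so that there is a strictly positive function $W_C(z,x)$ on $C\cup\partial C$ with the following properties.

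1. $W_C$ is a product of functions on complete sets of $G_i$.
2. $W_C=\mu_C\prod_{Q\cap C\neq\emptyset}\psi_{i,Q}$ when all coordinates of $z$ are old.
3. $\sum_zW_C(z,x)=\Phi_C(x)e^{h(x)}$ for all $x\in\Omega_{\partial C}$.

**Proof:** Give each vertex of $C$ a new value $[\xi]$ for every $\xi\in\Omega_{\partial C}$. Extend each factor $\mu_u$ and $\psi_{i,Q}$ in property 2 by the value $1$ when one of its arguments is new. Multiply by the following further factors, which involve a number $\lambda>0$ and a function $w$ on $\partial C$.

- For an edge $(u,v)$ inside $C$: the factor is $1$ if $z_u,z_v$ are both old or are the same new value, and $\lambda$ otherwise.
- For an edge $(u,t)$ with $u\in C$ and $t\in P$: the factor is $1$ if $z_u$ is old or $z_u=[\xi]$ with $\xi_t=x_t$, and $\lambda$ otherwise.
- For one fixed $u_0\in C$: the factor is $1$ if $z_{u_0}$ is old, and $w(\xi)$ if $z_{u_0}=[\xi]$.

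Properties 1 and 2 hold. The sum over $z$ has the form $\Phi_C+r_\lambda+A_\lambda w$, where the vector $r_\lambda$ and the square matrix $A_\lambda$ are polynomial in $\lambda$.

Since $C$ is connected, only two kinds of $z$ survive at $\lambda=0$: those whose coordinates are all old, and the one whose coordinates all equal $[x]$. So $r_0=0$ and $A_0$ is the identity. For small $\lambda>0$, the vector
$$w=A_\lambda^{-1}\big(\Phi_C(e^h-1)-r_\lambda\big)$$
therefore exists and is strictly positive. It gives property 3. □

**Lemma 4.2** (The gluing lemma): Let $q_i$ be strictly positive distributions on the sets $V_i$, over possibly enlarged domains, with the same marginal on $P$. For every $\tau\in(0,1)$ there is a strictly positive $q$ with $q_{V_i}=q_i$ for all $i$ and
$$\|p-q\|\le2\tau+2\sum_i\|p_{V_i}-q_i\|.$$

**Proof:** Put $s=(1-\tau)\,p\cdot\min(1,q_1/p_{V_1},\dots,q_k/p_{V_k})$ at the old points, and $s=0$ elsewhere. Its total mass is at least $1-\tau-\sum_i\|p_{V_i}-q_i\|$.

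The measures $r_i=q_i-s_{V_i}$ are strictly positive and have a common marginal $r$ on $P$. Then $q=s+r\prod_i(r_i/r)$ is strictly positive and has the required marginals. The bound follows because $s\le p$ and $s\le q$. □

The next lemma reduces repair to finding small pointwise upper bounds for the errors $e_{i,T}$.

**Lemma 4.3:** Suppose that, for every $i$ and every $T$ spanned in $G_i$,
$$e_{i,T}\le\sum_Sw_{i,T,S}\quad\text{at every point}.\tag{4.1}$$
Here $S$ runs over the subsets of $T$ which are free for $G_i$, and $w_{i,T,S}$ is a function on $S$ with $0\le w_{i,T,S}\le O(1)$ and $\|w_{i,T,S}\|\le\eta$. Then $\operatorname{dist}(p)=O(\delta+\eta)$.

**Proof:** Let $\ell^*$ be $\ell$ plus the sum of all $w_{j,T,S}$, over all $j$ and $T$, for which $S$ is shared. For each $i$,
$$\ell^*-\log M_i=\sum_T\Big(\sum_Sw_{i,T,S}-e_{i,T}\Big)+\sum_{j\ne i}\ \sum_T\sum_{S\text{ shared}}w_{j,T,S}-\sum_T\sum_{S\text{ not shared}}w_{i,T,S}.$$
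The terms of the first two groups are nonnegative functions on sets spanned in $G_i$. The terms of the last group are functions on complete sets of $G_i$. Hence
$$\ell^*-\log M_i=\beta_i+\sum_{C\text{ a block of }G_i}h_C,$$
where $\beta_i$ is a sum of functions on subsets of $P$ complete in $G_i$, and $h_C\ge0$ is a function on $\partial C$.

Add a constant $\tau\in(0,1)$ to each $h_C$ and subtract these constants from $\beta_i$, so that $h_C>0$. The functions $\beta_i$ and $h_C$ are $O(1)$ pointwise and have norm $O(\zeta)$, where $\zeta=\delta+\eta+\tau$.

Apply Lemma 4.1 to each $h_C$ and put
$$\tilde q_i=\mu_P\,e^{\beta_i}\prod_{Q\subseteq P}\psi_{i,Q}\ \prod_{C\text{ a block of }G_i}W_C .$$
This measure is strictly positive and factorizes over the complete sets of $G_i$. Its marginal on $P$ is $\mu_Pe^{\ell^*}$, which does not depend on $i$.

At the old points its density is $g_ie^{\beta_i}$, which is within $O(\zeta)$ of $f_{V_i}$ in norm. The new points have total mass
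$$\mathbb E_\mu\Big[M_i\,e^{\beta_i}\big(e^{\sum_Ch_C}-1\big)\Big]=O(\zeta).$$
So $\|\tilde q_i-p_{V_i}\|=O(\zeta)$. Dividing the $\tilde q_i$ by their common total mass at most doubles these distances.

Lemma 4.2 now gives a distribution within $O(\zeta)$ of $p$, and it is exact by Lemma 3.3. Let $\tau\to0$. □

**Corollary 4.4:** For type I, $\omega_K(\delta)=O(\delta)$.

**Proof:** Every set spanned in $G_i$ is free for $G_i$. Take $w_{i,T,T}=|e_{i,T}|$ and all other $w_{i,T,S}=0$. □

## 5. Repair by Removal

When $T$ is not free, the small norm of $e_{i,T}$ does not by itself give (4.1). We need some structure in $\Phi_C$ which holds at every point, including the rare points where $e_{i,T}$ is large.

**Definition:** Let $(S_u)$ be a finite list of subsets of $P$. A function $\varphi$ on $P$ is *$(\theta,N)$-local* for this list if there are colourings $\chi_u:\Omega_{S_u}\to\{1,\dots,N\}$ such that
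$$|\varphi(x)-\varphi(x')|\le\theta\quad\text{whenever }\chi_u(x_{S_u})=\chi_u(x'_{S_u})\text{ for all }u .$$

By taking tuples of colours, a sum of $J$ such functions is $(J\theta,N^J)$-local.

**Lemma 5.1** (The locality lemma): For every $\theta>0$ there is $N$, depending only on $\theta$, $K$ and the graphs, such that each $\log\Phi_C$ is $(\theta,N)$-local for $(\partial u)_{u\in C}$.

**Proof:** For nonempty $A\subseteq C$, put $I(A)=\bigcap_{u\in A}\partial u$. Let $\mathcal A$ be a family of nonempty subsets of $C$ which contains all singletons and is closed under taking nonempty subsets. An *$\mathcal A$-average* is a function
$$\varphi(x)=\mathbb E_{z\sim\mu_C}\prod_{A\in\mathcal A}F_A(z_A,x_{I(A)}),\qquad|F_A|\le1 .$$

If $Q$ is complete and $A=Q\cap C\ne\emptyset$, then $Q\subseteq A\cup I(A)$. So $\Phi_C$, divided by a constant $O(1)$, is an $\mathcal A$-average for the family of all nonempty subsets. Since $\Phi_C$ is bounded away from $0$, it suffices to prove the following.

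*Claim:* Every $\mathcal A$-average is $(\theta,N)$-local, with $N$ depending only on $\theta$ and $\mathcal A$.

We use induction on $|\mathcal A|$.

Basis: $\mathcal A$ consists of the singletons. Then $\varphi=\prod_u\varphi_u(x_{\partial u})$ with $|\varphi_u|\le1$. Cut $[-1,1]$ into intervals of length at most $\theta/|C|$, and let $\chi_u$ record which interval contains $\varphi_u$.

Step: Let $A$ be a maximal member of $\mathcal A$ with $|A|\ge2$, and put $\sigma=\min(\theta/3,1)$. A *test function* is a product $\prod_{u\in A}h_u(z_{A-u})$ with $|h_u|\le1$. Inner products below are taken with respect to $\mu_A$.

Every function $F$ over $\Omega_A$ with $|F|\le1$ can be written as
$$F=\sigma\sum_{j=1}^JH_j+E,\qquad J=\lfloor\sigma^{-2}\rfloor,\tag{5.1}$$
where the $H_j$ are test functions and $|\langle E,H\rangle|\le\sigma$ for every test function $H$. To see this, start with $E=F$. While some test function has $\langle E,H\rangle>\sigma$, replace $E$ by $E-\sigma H$. Each step lowers $\langle E,E\rangle$ by more than $\sigma^2$, so there are at most $J$ steps. Pad the sum with zero functions.

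Apply (5.1) to $F_A(\cdot,x_{I(A)})$, separately for each value of $x_{I(A)}$, and substitute the result in $\varphi$.

By maximality, every other member of $\mathcal A$ omits a vertex of $A$. So for fixed $x$ and $z_{C-A}$, the product of the other factors is a test function. The contribution of $E$ is therefore at most $\sigma$ in absolute value, at every $x$.

The factor $h_u$ of $H_j$ depends on $z_{A-u}$ and $x_{I(A)}$. Since $I(A)\subseteq I(A-u)$, it can be absorbed into $F_{A-u}$. Hence
$$\max_x\Big|\varphi(x)-\sigma\sum_{j=1}^J\varphi_j(x)\Big|\le\sigma,$$
where each $\varphi_j$ is an $(\mathcal A-\{A\})$-average.

By induction each $\varphi_j$ is $(\sigma^2,N')$-local. If two points agree in all the resulting colours, their values of $\varphi$ differ by at most $2\sigma+J\sigma^3\le\theta$. So $N=(N')^J$ suffices. □

We use the hypergraph removal lemma [7, 12] in the partite form proved by Tao [17]:

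> Let $S_1,\dots,S_r$ be distinct subsets, all of the same size, of a finite set $T$. For every $\varepsilon>0$ there is $\kappa>0$ with the following property. Let $\Omega_t$ ($t\in T$) be finite nonempty sets with uniform measures, and let $E_j\subseteq\Omega_{S_j}$. Suppose that $E=\{x: x_{S_j}\in E_j\text{ for all }j\}$ has measure at most $\kappa$. Then there are sets $D_j\subseteq\Omega_{S_j}$, each of measure at most $\varepsilon$, such that every $x\in E$ has $x_{S_j}\in D_j$ for some $j$.

**Lemma 5.2:** This statement also holds for an arbitrary list of subsets $S_j$ and arbitrary strictly positive product distributions, with $\kappa$ independent of the distributions.

**Proof:** Pad the $S_j$ with new coordinates having one-point domains, so that they become distinct and of equal size. Approximate the weights by rational ones, closely enough that all product weights change by a factor of at most $2$. Replace each value by a number of copies proportional to its rational weight.

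Apply the uniform statement to the copies, with $\varepsilon/(2r)$ in place of $\varepsilon$. Let $D_j$ consist of the tuples of which at least a fraction $1/r$ of the copies were selected. It has measure at most $\varepsilon$.

If $x\in E$, every copy of $x$ is caught by some index $j$. So one index catches at least a fraction $1/r$ of the copies of $x$, and then $x_{S_j}\in D_j$. □

**Theorem 5.3:** If the family is not of type III, then $\omega_K(\delta)\to0$ as $\delta\to0$.

**Proof:** Fix $\theta\in(0,1)$. We verify (4.1) with $\eta=O(\theta)$ when $\delta\le\theta$ is small enough. If $T$ is free for $G_i$, take $w_{i,T,T}=|e_{i,T}|$ as before.

Let $T$ be spanned in $G_i$ but not free for it. For each private vertex $u$ of $G_i$, put $S_u=T\cap\partial u$. These sets are free for $G_i$, by hypothesis. Let $r$ be the number of these vertices.

By (3.2), $e_{i,T}$ is a sum of $O(1)$ terms $\pm\log\Phi_C(x_U,y_{P-U})$ with $U\subseteq T$ and $y$ fixed. A colouring of $\Omega_{\partial u}$, evaluated at $(x_U,y_{P-U})$, depends only on $x_{S_u}$. So Lemma 5.1 shows that $e_{i,T}$ is $(\theta,N)$-local for $(S_u)$, with $N$ depending only on $\theta$, $K$ and the graphs.

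The colourings divide $\Omega_T$ into at most $N^r$ cells. Call a cell *bad* if $e_{i,T}>2\theta$ at one of its points. Then $e_{i,T}>\theta$ throughout the cell, so its measure is $O(\delta/\theta)$.

For $\delta$ small enough, Lemma 5.2 applies to every bad cell with $\varepsilon=\theta/N^r$. Take unions over the bad cells. We obtain sets $D_u\subseteq\Omega_{S_u}$ of measure at most $\theta$, such that every point of a bad cell has $x_{S_u}\in D_u$ for some $u$. With $L=\max|e_{i,T}|=O(1)$,
$$e_{i,T}(x)\le2\theta+L\sum_u\mathbf 1_{D_u}(x_{S_u})\quad\text{for every }x .$$
This is (4.1), the constant $2\theta$ being a function on the empty set.

Lemma 4.3 gives $\operatorname{dist}(p)=O(\theta)$. The threshold for $\delta$ depends only on $\theta$, $K$ and the graphs. □

The theorem can also be read as a statement about merging separately built models.

**Corollary 5.4:** Suppose that the family is not of type III. For every $K$ and $\varepsilon>0$ there is $\delta>0$ with the following property, over all finite domains. Let $p_i$ be distributions on $V_i$ which factorize over the complete sets of $G_i$ and are $K$-bounded relative to the marginals of one $\mu$. If their marginals on $P$ are within $\delta$ of each other, then some exact $q$, possibly with new values, has $\|q_{V_i}-p_i\|\le\varepsilon$ for all $i$.

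**Proof:** The distribution $p=(p_1)_P\prod_ip_i(\,\cdot\mid x_P)$ is $K^{2k+1}$-bounded, and $\|p_{V_i}-p_i\|\le\delta$. By (3.1), $\operatorname{err}(p)=O(\delta)$. Apply Theorem 5.3. □

## 6. The Cost of Repair

We now show that $\Phi_C$ cannot always be lowered cheaply, even on a very small set. The factorization determines the value at a rare point from values at typical points, and a nearby distribution must almost preserve the latter.

**Lemma 6.1:** Let $T\subseteq P$, and let $A$ be a set of private vertices of $G_1$. Give all variables outside $T\cup A$ one-point domains, and let $\mu$ be uniform. Let $p$ have density $F(z,x)\in[1/K,K]$, where $z\in\Omega_A$ and $x\in\Omega_T$. Suppose that $F$ is a product of positive functions on complete sets of $G_1$, and put $f=\mathbb E_zF$.

Let $0<\theta\le1$ and $\gamma>0$. Suppose that some distribution $\nu$ over $\Omega_T$ satisfies

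1. $f\ge1+\theta$ on the support of $\nu$;
2. $\nu_U\le\mu_U/\gamma$ for every $U\subseteq T$ which is free for $G_1$.

Then
$$\operatorname{err}(p)=O(\|f-1\|)\qquad\text{and}\qquad\operatorname{dist}(p)\ge\frac{\gamma\theta}{6K^2\,3^{|T|}}-\|f-1\| .$$

**Proof:** The triplets of $G_1$ hold exactly. For $j\ne1$, the marginal $p_{V_j}$ has density $f$. So (3.1), applied to $p_{V_j}$ and $\mu_{V_j}$, gives the first bound.

Write $[\![s]\!]=\min(|s|,1)$, which is subadditive. For $r>0$ and real $s$ we have the elementary inequalities
$$[\![\log r]\!]\le2|r-1|,\qquad\min(r-1,1)\le2[\![\log r]\!],\qquad e^s\ge1-[\![s]\!].\tag{6.1}$$

Let $g$ be a sum of functions on free subsets of $T$. By Lemma 3.2, for any $y$, the value $g(x)$ is a sum of at most $3^{|T|}$ terms $\pm g(x_U,y_{T-U})$ with $U$ free. Take $x\sim\nu$ and $y\sim\mu$ independently. By condition 2, each of these points has law at most $\mu/\gamma$. Therefore
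$$\mathbb E_\nu[\![g]\!]\le3^{|T|}\gamma^{-1}\,\mathbb E_\mu[\![g]\!].\tag{6.2}$$

Let $q$ be exact and $\varepsilon=\|p-q\|$. Restrict $q_{V_1}$ and $q_P$ to the old points and divide by $\mu$. This gives positive functions $\Psi(z,x)$ and $\varphi(x)$ with
$$\|\Psi-F\|\le\varepsilon,\qquad\|\varphi-f\|\le\varepsilon,\qquad\varphi\ge\mathbb E_z\Psi .$$

By Lemma 3.3, (6.2) applies to $\log\varphi$. For every fixed $z$, it also applies to $g_z=\log\big(\Psi(z,\cdot)/F(z,\cdot)\big)$. By (6.1),
$$\mathbb E_z\mathbb E_\mu[\![g_z]\!]\le2K\varepsilon,\qquad\mathbb E_\mu[\![\log\varphi]\!]\le2(\varepsilon+\|f-1\|).$$

Moreover $\varphi\ge\mathbb E_z\,Fe^{g_z}\ge f-K\,\mathbb E_z[\![g_z]\!]$. On the support of $\nu$, using $\theta\le1$, we get
$$\theta\le K\,\mathbb E_z[\![g_z]\!]+\min(\varphi-1,1)\le K\,\mathbb E_z[\![g_z]\!]+2[\![\log\varphi]\!].$$
Average over $\nu$ and apply (6.2):
$$\gamma\theta\le3^{|T|}\big(2K^2\varepsilon+4\varepsilon+4\|f-1\|\big)\le6K^23^{|T|}\big(\varepsilon+\|f-1\|\big).\qquad\square$$

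**Theorem 6.2:** Let $T\subseteq P$ be not free for $G_1$. Suppose that $G_1$ contains a tree whose set of leaves is $T$ and whose $m\ge1$ inner vertices are private. Then for every $K>1$ there is $c>0$ such that, for all small $\delta>0$,
$$\omega_K(\delta)\ge c\,\delta^{(m-1)/(m+1)}.$$

**Proof:** Let $\Gamma=\mathbb F_2^{2d}$, $n=|\Gamma|$, and
$$h(a)=(-1)^{a_1a_2+a_3a_4+\dots+a_{2d-1}a_{2d}} .$$
For every $\xi\in\Gamma$ we have $|\mathbb E_a\,h(a)(-1)^{\xi\cdot a}|=n^{-1/2}$, because each pair of coordinates contributes a factor $\pm1/2$.

The variables take the following values.

- A leaf $t$ takes a value $\xi_t\in\Gamma$. One leaf $t_0$ also carries a sign $\sigma=\pm1$.
- An inner vertex $u$ takes a value $a_u\in\Gamma$, together with a sign $s_{u,e}$ for each tree edge $e$ at $u$. These signs are subject to $\prod_es_{u,e}=1$.

Under the uniform distribution, the product of some of the signs at $u$ has mean $0$, unless none or all of them are taken.

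For an inner edge $e=(u,v)$, put $H_e=s_{u,e}s_{v,e}\,h(a_u+a_v)$. For a leaf edge $e=(u,t)$, put $H_e=s_{u,e}(-1)^{\xi_t\cdot a_u}$, multiplied by $\sigma$ if $t=t_0$. Let $b$ be the number of tree edges, and define
$$F=\prod_e(1+\rho H_e).$$
Here $\rho\in(0,1)$ is fixed, independently of $n$, so that $(1-\rho)^b\ge1/K$ and $(1+\rho)^b\le K$.

Expand $F$ and average over the signs $s_{u,e}$. The inner vertices are connected, so only the empty set of edges and the set of all edges survive.

In the term of all edges, change variables to $a_{u_0}$, for a root $u_0$, and the sums $a_u+a_v$ along the $m-1$ inner edges. These are independent and uniform. The average over $a_{u_0}$ is the indicator of $\sum_t\xi_t=0$. Each inner edge gives a factor $\pm n^{-1/2}$. Hence
$$f=1+\theta\,\sigma\,\epsilon(\xi)\,\mathbf 1\Big[\sum_t\xi_t=0\Big],\qquad\theta=\rho^b\,n^{-(m-1)/2},$$
for some function $\epsilon(\xi)=\pm1$. In particular $\mathbb Ef=1$, so $F$ is a density, and $\|f-1\|=\theta/n$.

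Let $\nu$ be uniform on the points where $f=1+\theta$. The uniform distribution on $\{\sum_t\xi_t=0\}$ has uniform marginals on all proper subsets of $T$, and $\nu$ is obtained from it by conditioning on an event of probability $1/2$. Every free subset of $T$ is proper. So Lemma 6.1 applies with $\gamma=1/2$. For large $n$ it gives
$$\operatorname{err}(p)=O\big(n^{-(m+1)/2}\big),\qquad\operatorname{dist}(p)\ge c'\,n^{-(m-1)/2},$$
with $c'>0$ independent of $n$. Take for $n$ the least power of $4$ which makes the first bound at most $\delta$. □

We can now prove the main theorem.

**Proof of Theorem 2.1:** The upper bounds are Corollary 4.4 and Theorem 5.3.

For type III, number the graphs so that $\partial u$ is not free for $G_1$, where $u$ is a private vertex of $G_1$. Then $|\partial u|\ge2$. Theorem 6.2 applies to the star with centre $u$ and leaves $\partial u$, for which $m=1$. The bound extends to all $\delta>0$ because $\omega_K$ is nondecreasing.

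For type II, let $C$ be a block, say of $G_1$, with $\partial C$ not free. Take a spanning tree of $C$ and attach each vertex of $\partial C$ to it by one edge. Then repeatedly delete leaves which lie in $C$. Theorem 6.2 applies to the resulting tree, and $\alpha=(m-1)/(m+1)<1$. □

Finally we show that Theorem 5.3 admits no polynomial rate in general.

**Theorem 6.3:** There is a pair $R,B$ of type II on eight vertices with the following property. For every $K>1$ there is a constant $C_0$ such that, for all small $\delta>0$,
$$\omega_K(\delta)\ge\exp\big(-C_0\sqrt{\log(1/\delta)}\big).$$

**Proof:** Let $B$ be the cycle $1-2-3-4-1$, so that $P=\{1,2,3,4\}$. Let $R$ consist of this cycle, a path $u_1-u_2-u_3-u_4$, and edges from $u_i$ to $i$ and to $i+1$, indices taken modulo $4$. The free sets are the complete sets of the cycle. Each $\partial u_i$ is free, while the only block has $\partial C=P$. So the pair is of type II.

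By Behrend's construction, in the form given in [2], there is a set $\Lambda\subseteq\{1,\dots,n\}$ with $|\Lambda|\ge n\exp(-O(\sqrt{\log n}))$ in which $\lambda_1+\lambda_2+\lambda_3=3\lambda_4$ holds only when all four numbers are equal.

Let vertex $i$ take a value $x_i\in\mathbb Z_{3n}$, and let vertex $1$ also carry a sign $\sigma$. Put
$$H_1=\sigma\,\mathbf 1[x_2-x_1\in\Lambda],\qquad H_2=\mathbf 1[x_3-x_2\in\Lambda],$$
$$H_3=\mathbf 1[x_4-x_3\in\Lambda],\qquad H_4=\mathbf 1\big[x_4-x_1\in\{3\lambda:\lambda\in\Lambda\}\big].$$
Both sides of the equation above lie between $3$ and $3n$, so congruence modulo $3n$ implies equality. Thus $H_1H_2H_3H_4\ne0$ exactly at the $3n|\Lambda|$ progressions $(x,\,x+\lambda,\,x+2\lambda,\,x+3\lambda)$ with $\lambda\in\Lambda$.

Let $u_i$ carry a sign $s_i$, and a sign $s_{u_i,e}$ for each path edge $e$ at $u_i$. The product of the signs at $u_i$ is required to be $1$. For small fixed $\rho>0$, the function
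$$F=\prod_{i=1}^4(1+\rho s_iH_i)\prod_{e=(u,v)\text{ on the path}}(1+\rho s_{u,e}s_{v,e})$$
lies in $[1/K,K]$ and factorizes over complete sets of $R$. Averaging over the signs as before gives $f=1+\rho^7H_1H_2H_3H_4$. So $\mathbb Ef=1$ and $\|f-1\|\le n^{-2}$.

Let $\nu$ be uniform on the progressions, with $\sigma=1$. Any two cyclically consecutive coordinates determine the progression. So Lemma 6.1 applies with $\theta=\rho^7$ and $\gamma=|\Lambda|/(6n)$. For large $n$ we get
$$\operatorname{err}(p)=O(n^{-2}),\qquad\operatorname{dist}(p)\ge\exp\big(-O(\sqrt{\log n})\big).$$
Take $n$ of order $\delta^{-1/2}$. □

## 7. The Role of the Assumptions

**The density bound cannot be weakened to strict positivity.** The paths $a-b-c$ and $a-c-b$ form a pair of type I, and every exact distribution makes $a$ independent of $(b,c)$. Let $a=b=c$ be one fair bit, and mix in a small amount of the uniform distribution. The error tends to $0$ with this amount, and the distance does not.

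**New values cannot be forbidden.** The paths $a-u-b$ and $a-w-b$ form a pair of type I. If $w$ has a single value and may receive no other, exactness forces $a$ and $b$ to be independent. The distributions of Theorem 6.2 for the third example of Section 1 then cannot be repaired.

Three questions remain open. The repaired distribution is strictly positive, but we have not shown that it can be chosen with bounded density. We have not determined which families of type II have a polynomial rate. Nor have we treated three or more graphs whose pairwise overlaps differ.
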